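# Remember longer, settle down: the sharp scaling of β₂ for convergence of Adam's weights

Claude

*Autonomous unpublished manuscript*

## Abstract

With suitably scheduled hyperparameters, Adam approaches the set of critical points of a neural network loss. In overparametrized models this set is a continuum, so the weights need not have a limit. Here we determine when they do. Let the learning rate decay as $k^{-\gamma}$ with $1/2<\gamma\le1$, let $1-\beta_2$ decay as $k^{-b}$ with $b>0$, and keep $\beta_1$ fixed. If $2\gamma+b>2$, bounded runs converge almost surely to a single critical point on every tame locally Lipschitz loss. This includes ReLU networks trained by minibatch backpropagation. If $2\gamma+b\le2$, there is a problem with two samples and four weights on which the iterates are bounded and almost surely do not converge. Thus $1-\beta_2=1/k$ allows every $\gamma>1/2$, whereas taking $1-\beta_2$ proportional to the learning rate requires $\gamma>2/3$. The obstruction is a noise-induced drift along the valley of minimizers, which appears when the transverse relaxation time matches the memory of the preconditioner.

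## 1 Introduction

The minimizers of an overparametrized network form valleys, and different points of a valley can make different predictions on new data. It therefore matters whether an optimizer eventually selects one point or keeps moving along the valley.

For Adam (Kingma & Ba, 2015), the nonsmooth stochastic theory shows that cluster points are critical (Xiao et al., 2024). To our knowledge, convergence of the iterates on ReLU networks has been open for every non-summable learning rate schedule. The usual route, through the Łojasiewicz inequality, needs a descent lemma, which fails at the kinks of the loss. Even for the deterministic subgradient method, convergence was obtained only recently, with steps of order $1/k$ (Lai & Song, 2025). Adam adds a preconditioner that is random and need not converge.

We settle the question for power-law schedules with fixed momentum. We write Adam as

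$$
m_k=\beta m_{k-1}+(1-\beta)\hat g_k,\qquad v_k=(1-\delta_k)v_{k-1}+\delta_k\hat g_k^{\,2},\qquad x_{k+1}=x_k-\eta_k\frac{m_k}{\varepsilon+\sqrt{v_k}}. \tag{1}
$$

Here $\hat g_k$ is a stochastic gradient at $x_k\in\mathbb R^d$, operations are coordinatewise, and $m_0=v_0=0$. The hyperparameters $\varepsilon>0$, $\beta=\beta_1\in[0,1)$, $\eta_k>0$ and $\delta_k=1-\beta_{2,k}\in[0,1]$ are deterministic. The case $\beta=0$ is RMSProp.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. We set $A_k=\operatorname{diag}(\varepsilon+\sqrt{v_k})$ and $P_k=A_k^{-1}$. The positive constants $c,C$ may change from line to line. Manifolds are embedded. *Definable*, or *tame*, means definable in a polynomially bounded o-minimal structure on the real field. Semialgebraic and globally subanalytic sets are examples.

### 1.1 Heuristic explanation of the threshold

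This subsection gives intuition only. The preconditioner remembers about $1/\delta$ steps, and in that time noise moves the weights by about $\eta/\sqrt\delta$.

Suppose the individual sample losses have a kink along a valley of minimizers. The second moment of the gradient can then differ on the two sides of the valley, and $v_k$ follows the current side with a lag. The weights leave the valley under one preconditioner and return under another. Each excursion can therefore produce a displacement along the valley that is comparable to its own size.

Excursions much shorter than the memory barely change the preconditioner, and much longer ones are infrequent. The effect is largest when the two timescales agree. The weights then move $\eta/\sqrt\delta$ every $1/\delta$ steps, for a total of

$$
\sum_k\eta_k\sqrt{\delta_k}\asymp\sum_k k^{-\gamma-b/2}.
$$

This sum is finite exactly when $2\gamma+b>2$.

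### 1.2 Descent without smoothness

To prove convergence we must show that no tame loss produces a larger drift. We prove that over a whole memory window, Adam satisfies an energy inequality like that of gradient flow, with an error only slightly larger than *one* step size. If this failed, we could zoom in on a worst violation and obtain a noiseless limiting path. Lipschitz stratifications force that path to dissipate energy, which is a contradiction.

Our **main contributions** are:

1. An energy inequality for tame Lipschitz losses under rough noise and a time-varying preconditioner (Theorem 3.4).
2. Almost sure convergence of bounded runs of Adam when $2\gamma+b>2$ (Theorem 3.5).
3. A counterexample whenever $b>0$ and $2\gamma+b\le2$, for every $\beta$ and $\varepsilon$, including the boundary case (Theorem 3.6).

## 2 Related Works

**Convergence of Adam.** With constant $\beta_2$, Adam can fail even on convex problems (Reddi et al., 2018). Letting $\beta_2\to1$ restores stationarity guarantees (Zou et al., 2019). For smooth losses, Barakat & Bianchi (2021) prove almost sure convergence to the critical set, and hence to a point when that set is countable. They take both $1-\beta_1$ and $1-\beta_2$ proportional to the learning rate. Gadat & Gavra (2022) study power-law schedules for RMSProp. Xiao et al. (2024) prove criticality of cluster points for nonsmooth losses, building on Davis et al. (2020) and Bolte & Pauwels (2021).

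**Convergence of iterates.** For smooth Łojasiewicz functions, iterate convergence of SGD and its momentum variants was studied by Tadić (2015), Dereich & Kassing (2021) and Qiu et al. (2024). The last work covers $\gamma>2/3$ under a variance bound, which is weaker than our noise assumption. Like Tadić and Qiu et al., we work with time windows. Lai & Song (2025) and Chzhen & Schechtman (2026) apply the Lipschitz stratifications of Mostowski (1985) to the deterministic subgradient method, by projecting iterates onto strata. We use stratified vector fields instead, uniformly over all rescalings of the loss. Our zooming argument is of the type used by Simon (1997) for elliptic estimates.

**Noise-induced drift.** Drift along a smooth manifold of minimizers was analyzed by Blanc et al. (2020) and Li et al. (2022) for SGD, and by Li et al. (2025) for Adam. Cowsik et al. (2022) scale heavy-ball momentum as a power of the learning rate and locate the fastest drift by equating two timescales. The exponent in our counterexample is fixed by a matching of this kind. Its mechanism resembles a Brownian ratchet (Reimann, 2002).

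## 3 Theoretical Results

### 3.1 General setup

**Assumption 3.1.** The loss $f:\mathbb R^d\to\mathbb R$ is locally Lipschitz. The set-valued map $D:\mathbb R^d\rightrightarrows\mathbb R^d$ is locally bounded, with closed graph and nonempty convex values. For every closed ball $K$, the restriction $f|_K$ is definable, and $K$ has a finite partition into definable $C^1$ manifolds $M$ such that $f|_M$ is $C^1$ and

$$
g\cdot a=d(f|_M)(x)\,a\qquad\text{for all }x\in M,\ g\in D(x),\ a\in T_xM. \tag{2}
$$

**Assumption 3.2.** For some filtration, $x_1$ is $\mathcal F_0$-measurable and $\hat g_k$ is $\mathcal F_k$-measurable. Moreover $g_k:=\mathbb E[\hat g_k\mid\mathcal F_{k-1}]\in D(x_k)$, and $|\hat g_k|$ is at most a fixed locally bounded function of $x_k$.

Formula (2) holds for the Clarke subdifferential of a definable function (Bolte et al., 2007). It also holds for definable conservative fields, which model backpropagation (Bolte & Pauwels, 2021). Definability is needed only on balls, so analytic operations such as softmax are allowed alongside ReLU and max-pooling. Both assumptions therefore hold for such networks when minibatches are drawn independently from a finite dataset.

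### 3.2 An energy inequality with a moving preconditioner

Fix a closed ball $K$, a number $\Lambda\ge1$ and an exponent $\alpha\in(1/2,1)$. Put $\theta=2\alpha-1$.

**Definition 3.3.** Let $\rho>0$. A *$\rho$-trajectory* on a compact interval consists of a continuous path $X_t\in K$, measurable $q_t\in K$ and $g_t\in D(q_t)$, and symmetric matrices $A_t$, such that:

1. $|q_t-X_t|\le\rho$;
2. $\Lambda^{-1}I\preceq A_t\preceq\Lambda I$, and $A$ has total variation at most $\Lambda$;
3. $W_t=X_t+\int^tA_r^{-1}g_r\,dr$ satisfies $|W_t-W_s|\le\rho^{1-\alpha}|t-s|^\alpha$.

**Theorem 3.4.** *Under Assumption 3.1 there is $C_*=C_*(f,D,K,\Lambda,\alpha)$ such that, for every $\rho>0$, every $\rho$-trajectory and all $s<t$,*

$$
f(X_t)-f(X_s)+\frac{|X_t-X_s|^2}{2\Lambda(t-s)}\le C_*\,\rho^{1-\theta}(t-s)^\theta. \tag{3}
$$

The proof is in Appendix C. In our application $\rho$ is the step size up to logarithms, and $\theta$ is arbitrarily small.

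### 3.3 Memory windows and convergence of the weights

The preconditioner has bounded variation over $k^b$ steps, so (3) applies to windows of that length. The errors of all windows after step $k$ add up to roughly $k^{1-b-\gamma}$. The elapsed time $\sum_{j\le k}\eta_j$ is $O(k^{1-\gamma})$. The product of these two quantities controls the squared displacement caused by noise, and it decays when $2\gamma+b>2$.

**Theorem 3.5.** *Let Assumptions 3.1 and 3.2 hold. Suppose that $\eta_k=O(k^{-\gamma})$ and $\delta_k=O(k^{-b})$, where*

$$
\tfrac12<\gamma\le1,\qquad 2\gamma+b>2.
$$

*Then, almost surely on the event $\sup_k|x_k|<\infty$, the iterates (1) converge to a point $x_*$. If $\sum_k\eta_k=\infty$, then $0\in D(x_*)$.*

The proof is in Appendix D. Only upper bounds on the schedules are needed. Bias correction is covered, because it amounts to multiplying $\eta_k$ and $\delta_k$ by bounded factors. The proof uses only that $A_k$ is adapted and satisfies (12) below. It therefore also covers AMSGrad, whose preconditioner is monotone, for every $\gamma>1/2$ and any $\beta_2$.

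### 3.4 An example with matched timescales

Let $\gamma>1/2$, $b>0$ and $2\gamma+b\le2$. Set

$$
p=\frac{2\gamma}{2\gamma-b}>1,\qquad \varphi(z)=\frac{|z|^p}{p}.
$$

This choice makes the width $\eta_k^{1/p}$ of fluctuations in the well $\varphi$ comparable to $\eta_k/\sqrt{\delta_k}$. For $x=(x^1,x^2,x^3,x^4)$ and parameters $s,\kappa\in(0,1]$, define

$$
z_0=\frac{(x^1)^2+(x^2)^2-1}{2},\quad z_1=x^3-\kappa x^1,\quad z_2=x^4-\kappa x^2,\quad a_1=-\frac{x^2}{2},\quad a_2=\frac{x^1}{2},
$$

$$
f=\varphi(z_0)+\varphi(z_1)+\varphi(z_2),\qquad H=x^3+x^4+a_1|z_1|+a_2|z_2|,\qquad f_\pm=f\pm sH. \tag{4}
$$

Each step differentiates one of the two sample losses $f_\pm$, chosen by an independent fair coin. The derivative of $|z|$ at zero is taken to be $1$. The average loss $f$ is $C^1$, and its minimizers form a closed curve.

Assumptions 3.1 and 3.2 hold with $D=\{\nabla f\}$, since real powers are definable in a polynomially bounded structure (Miller, 1994b). The losses are semialgebraic when $b/\gamma$ is rational. When $b=\gamma$, $f$ is a quartic polynomial.

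**Theorem 3.6.** *Let $\eta_k\sim\bar\eta k^{-\gamma}$ and $\delta_k\sim\bar\delta k^{-b}$, with $\bar\eta,\bar\delta>0$ and exponents as above. For every $\beta\in[0,1)$ and $\varepsilon>0$ there are $s,\kappa,L>0$ with the following property. On the losses $Lf_\pm(\cdot/L)$, started from $L(1,0,\kappa,0)$, Adam has bounded iterates that almost surely do not converge.*

The proof is in Appendix E. Taking $\delta_k=0$ in Theorem 3.5 shows that bounded runs of SGD with the same learning rates converge on this example. The failure is therefore caused by adaptivity.

**Corollary 3.7.** *Let $\eta_k\sim\bar\eta k^{-\gamma}$ and $\delta_k\sim\bar\delta k^{-b}$, with $1/2<\gamma\le1$ and $b>0$. Bounded runs of Adam converge almost surely on all problems satisfying Assumptions 3.1 and 3.2 if and only if $2\gamma+b>2$. When $\delta_k\propto\eta_k$, the condition is $\gamma>2/3$.*

## 4 Conclusion

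Square-summable learning rates do not suffice for Adam's weights to converge. For power-law schedules, the exact additional requirement is $\sum_k\eta_k\sqrt{1-\beta_{2,k}}<\infty$.

Our positive result assumes bounded iterates, locally bounded noise, and fixed $\beta_1$ and $\varepsilon$. Its constants come from compactness and are not explicit. Our counterexample uses kinks in the sample losses, so the threshold may be lower when every sample loss is smooth. We leave that case open, together with schedules in which $\beta_1\to1$.

## A Results used from tame geometry

We use $C^1$ cell decomposition, closure of definability under first-order formulas, and the inequality $\dim(\overline S\setminus S)<\dim S$ (van den Dries & Miller, 1996). We also use three further results.

**Fact A.1** (Miller, 1994a). If $r(u)\ge0$ is definable and tends to zero as $u\downarrow0$, then $r(u)<u^\omega$ for some $\omega>0$ and all small $u$.

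**Fact A.2** (van den Dries, 2005). Consider a uniformly bounded definable family of nonempty compact sets of dimension less than $j$. Every Hausdorff limit of a sequence of its members is definable and has dimension less than $j$.

**Fact A.3** (uniform Lipschitz stratification). Let $(\mathcal X_\zeta)$ be a definable family of compact subsets of $\mathbb R^n$, each with an isolated point. There are a constant $C$ and definable families of closed sets

$$
\emptyset=\mathcal X^{-1}_\zeta\subsetneq\mathcal X^0_\zeta\subset\dots\subset\mathcal X^n_\zeta=\mathcal X_\zeta
$$

with the following properties. Each $\mathcal X^j_\zeta\setminus\mathcal X^{j-1}_\zeta$ is empty or a $C^1$ manifold of dimension $j$. If $j\ge1$ and $a$ is a unit tangent vector to this manifold at $p$, then some vector field on $\mathcal X_\zeta$ is tangent to all these manifolds, equals $a$ at $p$, and has Lipschitz constant at most $C/\operatorname{dist}(p,\mathcal X_\zeta^{j-1})$.

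Halupczok & Yin (2018, Theorem 1.3.5) give stratifications satisfying Mostowski's conditions with constants independent of $\zeta$. The field is obtained by applying the extension theorem of Parusiński (1988, Proposition 1.5) to the field that equals $0$ on $\mathcal X^{j-1}_\zeta$ and $a$ at $p$. The extension constant depends only on $n$ and Mostowski's constants.

## B Construction of test fields

Throughout Appendices B and C, the ball $K$ is fixed. The constant $G$ bounds both the Lipschitz constant of $f|_K$ and the elements of $D(K)$. Given sets $N_\zeta$, we write $d_\zeta(p)=\min\{1,\operatorname{dist}(p,N_\zeta)\}$.

**Lemma B.1.** *Let $\Gamma_{1,\zeta},\dots,\Gamma_{m,\zeta}$ be definable families of compact subsets of $\mathbb R^n$. Let $S$ be a bounded definable $C^1$ manifold of dimension $j\ge1$. There are a constant $C$ and a definable family of closed sets $N_\zeta$ of dimension less than $j$ such that the following holds. For $p\in S\setminus N_\zeta$ and a unit vector $a\in T_pS$, there is a $C/d_\zeta(p)$-Lipschitz field $V$ on $\mathbb R^n$ with $V(p)=a$ whose flow preserves every $\Gamma_{i,\zeta}$.*

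*Proof.* Put $\Gamma_{0,\zeta}=\overline S$ and $\Gamma_{m+1,\zeta}=\{0\}$. Apply Fact A.3 to the disjoint unions

$$
\mathcal X_{\zeta,h}=\bigcup_{i=0}^{m+1}\Gamma_{i,\zeta}\times\{ih\},\qquad h>0.
$$

Let $N_\zeta$ consist of the points $p$ with $\liminf_{h\downarrow0}\operatorname{dist}((p,0),\mathcal X^{j-1}_{\zeta,h})=0$. For fixed $\zeta$, the set $\bigcup_{h>0}\mathcal X^{j-1}_{\zeta,h}\times\{h\}$ has dimension at most $j$. The set $N_\zeta$ embeds in its frontier, so $\dim N_\zeta<j$.

Let $p\in S\setminus N_\zeta$. For small $h$, the point $(p,0)$ has distance at least $d_\zeta(p)/2$ from $\mathcal X^{j-1}_{\zeta,h}$. Near this point $\mathcal X_{\zeta,h}$ equals $S\times\{0\}$, so the stratum through it has tangent space $T_pS\times\{0\}$. Fact A.3 gives a field $V^h$ with value $(a,0)$ there. Extend it to $\mathbb R^{n+1}$ with the same Lipschitz constant.

By Nagumo's invariance theorem, the flow of the first $n$ components of $V^h(\cdot,ih)$ preserves $\Gamma_{i,\zeta}$ in both time directions. Along a sequence $h\to0$, these fields converge locally uniformly to a field $V$ that does not depend on $i$. Their flows converge as well. Since the sets $\Gamma_{i,\zeta}$ are closed, the flow of $V$ preserves them. ∎

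A *zoom* is a tuple $\zeta=(x_0,f_0,\ell,T)\in\mathbb R^d\times\mathbb R\times(0,\infty)^2$. Let $p=(p_x,p_e)$ and $(a,a_e)$ belong to $\mathbb R^d\times\mathbb R$. An *$L$-test field* for these data is an $L$-Lipschitz map $\Phi:\mathbb R^d\to\mathbb R^d$ such that $\Phi(x_0+\ell p_x)=\ell a$ and

$$
\left|\frac{\Phi(x)\cdot g}{T}-a_e\right|\le L\left(\left|\frac{x-x_0}{\ell}-p_x\right|+\left|\frac{f(x)-f_0}{T}-p_e\right|\right)\qquad(x\in K,\ g\in D(x)). \tag{5}
$$

**Lemma B.2.** *Let $S\subset\mathbb R^{d+1}$ be a bounded definable $C^1$ manifold of dimension $j\ge1$. There are a constant $C$ and a definable family of closed sets $N_\zeta\subset\mathbb R^{d+1}$ of dimension less than $j$, indexed by zooms, such that every unit tangent vector at every $p\in S\setminus N_\zeta$ has a $C/d_\zeta(p)$-test field.*

*Proof.* Write

$$
x'=\frac{x-x_0}{\ell},\qquad f_\zeta(x')=\frac{f(x)-f_0}{T},\qquad g'=\frac{\ell g}{T},\qquad \lambda=\frac1{1+\ell G/T}.
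$$

Then $\lambda|(g',-1)|\le1$. Choose a compact interval $J$ containing the last coordinates of all points of $S$. For each manifold $M$ in Assumption 3.1, put

$$
\Gamma_M=\{(x',e,\lambda(f_\zeta(x')-e)):x\in M,\ e\in J\}\subset\mathbb R^{d+2}.
$$

Apply Lemma B.1 to $S\times\{0\}$ and the compact sets $\overline{\Gamma_M}$, $\overline{\Gamma_M}\setminus\Gamma_M$ and $\{(x',e,0):x\in K,\ e\in J\}$. Let $N_\zeta$ be the closure of the projection of the resulting exceptional set to $\mathbb R^{d+1}$. We obtain an $L$-Lipschitz field $V=(V_x,V_e,V_w)$ with $L=C/d_\zeta(p)$ and $V(p,0)=(a,a_e,0)$. Its flow preserves each $\Gamma_M$.

Fix $x\in K$ and $g\in D(x)$. Let $y_0=(x',p_e,0)$ and $y_1=(x',p_e,\lambda(f_\zeta(x')-p_e))$. Differentiating along the flow lines through these points, and using (2), gives

$$
V_w(y_0)=0,\qquad V_w(y_1)=\lambda\big(V_x(y_1)\cdot g'-V_e(y_1)\big).
$$

Consequently

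$$
\lambda|V_x(y_0)\cdot g'-V_e(y_0)|\le|V_w(y_1)|+|V(y_1)-V(y_0)|\le2L\lambda|f_\zeta(x')-p_e|.
$$

Also $|V_e(y_0)-a_e|\le L|x'-p_x|$. Hence $\Phi(x)=\ell V_x(x',p_e,0)$ is a $2L$-test field. ∎

The next lemma takes the place of the Łojasiewicz inequality.

**Lemma B.3.** *For every $f_*\in\mathbb R$ there are $\omega\in(0,1/2)$ and $c_0,C>0$ with the following property. For all small $u>0$ and all $\bar x\in K$, there is a $C$-Lipschitz field $\Phi$ such that $|\Phi(\bar x)|\le Cu^\omega$ and*

$$
\Phi(x)\cdot g\ge u/2\qquad\text{whenever }x\in K,\ g\in D(x),\ |f(x)-f_*-u|\le c_0u.
$$

*Proof.* Apply Lemma B.2 to $S=\{0\}\times(-1,1)$, with zooms $\zeta=(x_0,f_*,\ell,1)$. The sets $N_\zeta$ are finite. Let $N(x_0)$ be the set of their limit points as $\ell\to\infty$. It depends definably on $x_0$, and it is finite by the frontier inequality.

Let $U_u$ be the set of $x_0$ for which $N(x_0)$ contains no point $p$ with $0<|p|\le2u$. As $u\downarrow0$, these sets increase to $\mathbb R^d$. Every finite net of $K$ eventually lies in $U_u$, so $\sup_{x\in K}\operatorname{dist}(x,U_u)\to0$. By Fact A.1 this supremum is less than $u^\omega$ for small $u$, and we may take $\omega<1/2$.

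Choose $x_0\in U_u$ with $|x_0-\bar x|\le u^\omega$. The point $p=(0,u)$ has distance at least $u$ from $N(x_0)$, so $d_\zeta(p)\ge u/2$ for large $\ell$. Take a test field for the tangent vector $(0,1)$ and multiply it by $u$. The result is $C$-Lipschitz, vanishes at $x_0$, and satisfies

$$
|\Phi(x)\cdot g-u|\le C\big(|x-x_0|/\ell+|f(x)-f_*-u|\big).
$$

Take $\ell$ large and $c_0=1/(4C)$. ∎

## C Proof of the energy inequality

**Lemma C.1.** *Suppose a $\rho$-trajectory satisfies (3), with some constant $C_1\ge1$, on all subintervals of $[s,t]$. Put $\tau=t-s$ and $Z=X-W$. Let $\mathcal V$ be the variation of $A$ on $[s,t]$, and set*

$$
B=|f(X_s)-f(X_t)|+C_1\rho^{1-\theta}\tau^\theta+\rho.
$$

*Then $|Z_r-Z_s|\le C\sqrt{\tau B}$ on $[s,t]$, and every $L$-Lipschitz field $\Phi$ satisfies*

$$
\left|\int_s^t\Phi(q_r)\cdot g_r\,dr+\Phi(X_s)\cdot A_s(Z_t-Z_s)\right|\le C\Big(L\tau B+|\Phi(X_s)|\,\mathcal V\sqrt{\tau B}\Big). \tag{6}
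$$

*The constant $C$ depends only on $d,G,\Lambda,\alpha$.*

*Proof.* We use a dyadic form of Young's (1936) estimate. Fix $r\in(s,t]$. Applying (3) on $[r,t]$ shows that $f(X_s)-f(X_r)\le B$. Split $[s,r]$ into $2^m$ equal intervals and sum (3) over them. The loss differences telescope. Together with the Hölder bound on $W$, this gives

$$
\sum|\Delta X|^2\le4\Lambda\tau B\,2^{-m\theta},\qquad\sum|\Delta W|^2\le\tau B\,2^{-m\theta}.
$$

The case $m=0$ proves the bound on $Z$.

The path $Z$ is Lipschitz. Hence $J_r=\int_s^r(\Phi(X)-\Phi(X_s))\,dZ^\top$ is the limit of its dyadic left Riemann sums. The sum at level $0$ vanishes. By Cauchy–Schwarz, the sums at levels $m-1$ and $m$ differ by at most

$$
L\Big(\sum|\Delta X|^2\Big)^{1/2}\Big(\sum|\Delta Z|^2\Big)^{1/2}\le CL\tau B\,2^{-m\theta}.
$$

Thus $\|J_r\|\le CL\tau B$.

Replacing $\Phi(q_r)$ by $\Phi(X_r)$ in (6) costs at most $LG\rho\tau$. Since $g\,dr=-A\,dZ$, it remains to bound

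$$
\int_s^t\operatorname{tr}(A_r\,dJ_r)\qquad\text{and}\qquad\int_s^t\Phi(X_s)\cdot(A_r-A_s)\,dZ_r.
$$

Integration by parts bounds the first by $C(\Lambda+\mathcal V)\sup_r\|J_r\|$ and the second by $2\mathcal V|\Phi(X_s)|\sup_r|Z_r-Z_s|$. ∎

**Proof of Theorem 3.4.**

*Step 1: choosing a scale.* If $t-s\le\rho$, then $|X_t-X_s|\le(\Lambda G+1)\rho^{1-\alpha}(t-s)^\alpha$. Since $\alpha>\theta$, inequality (3) holds on such intervals with a uniform constant. Since $K$ is bounded, each individual trajectory then has a finite optimal constant in (3).

Suppose the theorem is false. There are $\rho_n$-trajectories $X^n$ with optimal constants $C_n\to\infty$. Choose intervals $[s_n,s_n+\tau_n]$ on which the left side of (3) is at least $e_n/2$, where $e_n=C_n\rho_n^{1-\theta}\tau_n^\theta$. For large $n$ we have $\tau_n\ge\rho_n$. Define

$$
T_n=e_n+|f(X^n_{s_n})-f(X^n_{s_n+\tau_n})|,\qquad\ell_n=\sqrt{\tau_nT_n},\qquad\zeta_n=(X^n_{s_n},f(X^n_{s_n}),\ell_n,T_n),
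$$

and, for $r\in[0,1]$,

$$
Y_n(r)=\frac{X^n_{s_n+r\tau_n}-X^n_{s_n}}{\ell_n},\qquad E_n(r)=\frac{f(X^n_{s_n+r\tau_n})-f(X^n_{s_n})}{T_n}.
$$

Write $\Delta$ for the increment between $r$ and $r'>r$. Then

$$
\Delta E_n+\frac{|\Delta Y_n|^2}{2\Lambda\Delta r}\le(\Delta r)^\theta,\qquad E_n(1)+\frac{|Y_n(1)|^2}{2\Lambda}\ge\frac{1-|E_n(1)|}{2}. \tag{7}
$$

Since $E_n(0)=0$ and $|E_n(1)|\le1$, it follows that $-2\le E_n\le1$ and $|\Delta Y_n|^2\le8\Lambda\Delta r$.

The perturbations vanish at this scale. Indeed $\rho_n/T_n\le C_n^{-1}$, while both $\rho_n/\ell_n$ and the oscillation of $W^n/\ell_n$ on the interval are at most $C_n^{-1/2}$.

*Step 2: the limit.* Fix a nonprincipal ultrafilter and take all limits in $n$ along it. Let $Y,E$ be the pointwise limits of $Y_n,E_n$. Let $A(r)$ be the limit of $A^n_{s_n+r\tau_n}$, and let $\mathcal V(r)$ be the limit of the variation of $A^n$ on $[s_n,s_n+r\tau_n]$. The function $\Theta(r)=r+\mathcal V(r)$ is bounded and strictly increasing.

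The path $Y$ is continuous, and $\Delta E\le(\Delta r)^\theta$. The latter inequality shows that the upper and lower limits of $E$ from either side agree, and that

$$
E(r-)\ge E(r)\ge E(r+). \tag{8}
$$

In particular, $E$ has at most countably many discontinuities. We will prove that

$$
E(1)+|Y(1)|^2/\Lambda\le0. \tag{9}
$$

This gives $E(1)+|Y(1)|^2/(2\Lambda)\le-|E(1)|/2$, which contradicts the limit of (7).

*Step 3: a partition adapted to the limit.* Call a manifold $S\subset\mathbb R^{d+1}$ *good* if the following holds for every $p\in S$ and every vector in $T_pS$: for some $L$, an $L$-test field for the zoom $\zeta_n$ exists for all $n$ in a set of the ultrafilter.

Every bounded definable set is a finite union of good $C^1$ manifolds. To see this, induct on the dimension and decompose the set into $C^1$ cells. Points are good, with the zero field. For a cell $S$ of dimension $j\ge1$, take the sets $N_{\zeta_n}$ of Lemma B.2. Intersect them with a closed ball containing the unit neighborhood of $S$, and add a fixed point so that they are nonempty. Their Hausdorff limit $N$ along the ultrafilter is also the limit of a subsequence. By Fact A.2 it is definable and has dimension less than $j$. Lemma B.2 shows that $S\setminus N$ is good, and the induction hypothesis covers $S\cap N$.

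Fix such a finite cover of a box containing the range of $(Y,E)$.

*Step 4: motion along a good manifold.* Let $r<1$ be a continuity point of $E$, and let $S$ be a good manifold containing $p=(Y(r),E(r))$. Fix $(a,a_e)\in T_pS$ and corresponding $L$-test fields $\Phi_n$. Put $B'=|\Delta E|+(\Delta r)^\theta$, which tends to zero as $r'\downarrow r$.

By (7), on $[r,r']$ the function $E_n$ lies between $E_n(r')-(\Delta r)^\theta$ and $E_n(r)+(\Delta r)^\theta$. So (5) shows that, on the corresponding time interval,

$$
\lim_n\ \sup\left|\frac{\Phi_n(q)\cdot g}{T_n}-a_e\right|\le CL\big(\sqrt{\Delta r}+B'\big).
$$

Also $\Phi_n(X^n_{s_n+r\tau_n})/\ell_n\to a$. Apply Lemma C.1 with $C_1=C_n$, divide by $\tau_nT_n=\ell_n^2$, and pass to the limit. We obtain

$$
|a\cdot A(r)\Delta Y+a_e\Delta r|\le CL\,\Delta r\big(\sqrt{\Delta r}+B'\big)+C|a|\,\Delta\mathcal V\sqrt{B'\Delta r}. \tag{10}
$$

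If $(0,1)$ belonged to $T_pS$, then (10) would give $\Delta r=o(\Delta r)$. Therefore $T_pS$ is the graph of a linear functional on a subspace $U\subset\mathbb R^d$. Write this functional as $a\mapsto a\cdot A(r)w_0$ with $w_0\in U$. By (10),

$$
a\cdot A(r)(\Delta Y+w_0\Delta r)=o(\Delta\Theta)\qquad\text{for each }a\in U.
$$

Now let $r'\downarrow r$ through times at which $(Y(r'),E(r'))\in S$. Since $S$ is $C^1$, there are vectors $a'\in U$ with

$$
\Delta Y=a'+o(|a'|),\qquad\Delta E=a'\cdot A(r)w_0+o(|a'|).
$$

Positive definiteness of $A(r)$ gives $|a'+w_0\Delta r|=o(\Delta\Theta+|a'|)$. Along these times, therefore,

$$
\Delta Y=-w_0\Delta r+o(\Delta\Theta),\qquad\Delta E=-w_0\cdot A(r)w_0\,\Delta r+o(\Delta\Theta).
$$

Fix $w\in\mathbb R^d$ and set $\psi(r)=E(r)+2w\cdot Y(r)-\Lambda|w|^2r$. Since $|w_0|^2/\Lambda+2w\cdot w_0+\Lambda|w|^2\ge0$, along the same times we have

$$
\Delta\psi\le o(\Delta\Theta). \tag{11}
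$$

*Step 5: integration.* Let $\iota>0$ and $\psi_\iota=\psi-\iota\Theta$. This function also satisfies the inequalities (8). Suppose $\psi_\iota(1)>\psi_\iota(0)$. For each $y$ strictly between these values, let $r_y=\sup\{r:\psi_\iota(r)\le y\}$. By (8), $\psi_\iota(r_y)=y$, and $\psi_\iota>y$ on $(r_y,1]$.

The points $r_y$ are distinct. Hence uncountably many of them are continuity points of $E$ at which $(Y,E)$ lies in the same good manifold. An uncountable subset of $\mathbb R$ contains a point that is approached from the right by other points of the subset. At such a point, (11) gives $\Delta\psi_\iota<0$ for some $r'$. This contradicts $\psi_\iota>y$ on $(r_y,1]$.

Thus $\psi_\iota(1)\le\psi_\iota(0)$. Letting $\iota\to0$ and choosing $w=Y(1)/\Lambda$ proves (9). ∎

## D Proof of convergence

### D.1 Removing the momentum

It suffices to work on the event $\sup_k|x_k|\le R$ for a fixed integer $R$. On this event $|\hat g_k|\le G$ for a deterministic $G$. Each coordinate of $\sqrt{v_k}$ lies in $[0,G]$ and decreases by at most $G\delta_k$ at step $k$. Total variation equals the net increase plus twice the total decrease, so

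$$
\varepsilon I\preceq A_k\preceq(\varepsilon+G)I,\qquad\sum_{k=i}^j\|A_k-A_{k-1}\|\le C\Big(1+\sum_{k=i}^j\delta_k\Big). \tag{12}
$$

The same variation bound holds for $P_k$.

We use a preconditioned version of the usual auxiliary sequence for momentum (Ghadimi et al., 2015):

$$
h_k=(1-\beta)\sum_{j\ge k}\beta^{j-k}\eta_j,\qquad y_k=x_k-\frac{\beta h_k}{1-\beta}P_{k-1}m_{k-1}.
$$

We have $(1-\beta)\eta_k\le h_k\le Ck^{-\gamma}$ and $|x_k-y_k|\le Ch_k$. The identity $h_k=(1-\beta)\eta_k+\beta h_{k+1}$ gives

$$
y_{k+1}=y_k-h_kP_{k-1}\hat g_k+r_k,\qquad r_k=-\frac{h_k}{1-\beta}(P_k-P_{k-1})m_k. \tag{13}
$$

### D.2 Memory windows

If $\sum\eta_k<\infty$, convergence is immediate from (1). Assume from now on that the sum diverges. By decreasing the exponents, we may assume $\gamma<1$ and $b<1$ while keeping $\gamma>1/2$ and $2\gamma+b>2$. Choose $\theta\in(0,1)$ with $\theta<2\gamma+b-2$, and let $\alpha=(1+\theta)/2$.

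Set $t_k=\sum_{j<k}h_j$, and let $X$ interpolate $y_k$ linearly at these times. On $[t_k,t_{k+1})$, give $(q_t,g_t,A_t)$ the value $(x_k,g_k,A_{k-1})$. Let $K$ be a ball containing all $x_k$ and $y_k$. The path $W$ is piecewise linear, with increments $-h_kP_{k-1}\xi_k+r_k$, where $\xi_k=\hat g_k-g_k$.

Stop the noise when $|x_k|$ first exceeds $R$. Azuma's inequality and the Borel–Cantelli lemma show that almost surely, for all large $i$ and all $i\le j\le2i$,

$$
\Big|\sum_{k=i}^jh_kP_{k-1}\xi_k\Big|\le C\Big(\log i\sum_{k=i}^jh_k^2\Big)^{1/2}. \tag{14}
$$

Define windows by $k_1=1$ and $k_{n+1}=k_n+\lceil k_n^b\rceil\le2k_n$. By (12), the variations of $A$ and $P$ on a window are uniformly bounded.

Consider consecutive steps in window $n$ with total duration $\tau$. Let $\bar h=Ck_n^{-\gamma}$ bound the step sizes in this window. Then

$$
\sum|r_k|\le C\min\{\tau,\bar h\},\qquad\Big(\sum h_k^2\Big)^{1/2}\le\min\{\tau,\sqrt{\bar h\tau}\}.
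$$

Both minima are at most $\bar h^{1-\alpha}\tau^\alpha$. Linear interpolation increases a Hölder constant by a factor of at most three. By (14), every sufficiently late window is therefore a $\rho_n$-trajectory, with a fixed $\Lambda$ and

$$
\rho_n=Ck_n^{-\gamma}(\log k_n)^{1/(2-2\alpha)}.
$$

Its duration is at most $Ck_n^{b-\gamma}$. Thus $\rho_n$ plus the right side of (3) is at most $e_n=Ck_n^{\theta-\gamma}$.

If time $s$ lies in window $n$, then $s\le Ck_n^{1-\gamma}$. Hence

$$
\sum_{j\ge n}e_j\le Ck_n^{1-b-\gamma+\theta}\le\mathcal E(s):=Cs^{-\lambda},\qquad\lambda=\frac{\gamma+b-1-\theta}{1-\gamma}>1.
$$

Write $F(t)=f(X_t)$. For large $s$ and any $t>s$, cut $[s,t]$ at the window endpoints. Summing (3) and using Cauchy–Schwarz gives

$$
F(t)-F(s)+\frac{|X_t-X_s|^2}{2\Lambda(t-s)}\le\mathcal E(s). \tag{15}
$$

Put $\tau=t-s$ and $B=|F(s)-F(t)|+\mathcal E(s)$. By (15), $|X_r-X_s|\le C\sqrt{\tau B}$ throughout $[s,t]$. The loss increases by at most $e_j$ on the piece in window $j$. So the quantities called $B$ in Lemma C.1, summed over the pieces, total at most $3B$. Summing (6) and using Cauchy–Schwarz again, every $L$-Lipschitz field satisfies

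$$
\Big|\int_s^t\Phi(q_r)\cdot g_r\,dr\Big|\le C\big(|\Phi(X_s)|\sqrt{\tau B}+L\tau B\big). \tag{16}
$$

### D.3 Proof of Theorem 3.5

The function $F$ is bounded. By (15) it converges to some $f_*$, and $u(s):=F(s)-f_*\ge-\mathcal E(s)$. Take $\omega,c_0$ from Lemma B.3, and choose $\lambda'\in(1,\lambda)$ with $\lambda'(1-2\omega)<1$.

We claim that there is $c\in(0,1)$ such that, for every fixed $\iota>0$ and all large $s$,

$$
u(s)\ge s^{-\lambda'}\quad\Longrightarrow\quad u((1+\iota)s)\le(1-c)u(s). \tag{17}
$$

Suppose the implication fails at a large $s$. Put $u=u(s)$ and $t=(1+\iota)s$. Since $\mathcal E(s)=o(u)$, we have $B\le2cu$. By (15) and $|q_r-X_r|\le\mathcal E(s)$, we also have $|f(q_r)-F(s)|\le3cu$ on $[s,t]$.

For $3c\le c_0$, insert the field of Lemma B.3, with $\bar x=X_s$, into (16). This gives

$$
\tau u/2\le C\big(u^\omega\sqrt{\tau u}+c\tau u\big),
$$

where $C$ does not depend on $c$ or $\iota$. Choose $c$ so that also $Cc\le1/4$. Then

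$$
\iota s=\tau\le C'u^{2\omega-1}\le C's^{\lambda'(1-2\omega)},
$$

which is false for large $s$. This proves (17).

Now choose $\iota$ with $(1+\iota)^{\lambda'}(1-c)\le1$, and let $s_j=(1+\iota)^j$. When the premise of (17) fails at a large $s_j$, inequality (15) gives $u(s_{j+1})\le2s_j^{-\lambda'}$. When it holds, $s_j^{\lambda'}u(s_j)$ does not increase. Therefore $u(s_j)\le Cs_j^{-\lambda'}$. By (15),

$$
\sup_{s_j\le t\le s_{j+1}}|X_t-X_{s_j}|\le Cs_j^{(1-\lambda')/2}.
$$

These bounds are summable. Hence $X_t$, $y_k$ and $x_k$ converge to a common point $x_*$.

Suppose $0\notin D(x_*)$. By separation and upper semicontinuity, some vector $a$ satisfies $a\cdot g_t\ge1$ for all large $t$. Taking $\Phi\equiv a$ in (16) gives $\tau\le C\sqrt\tau$ for arbitrarily large $\tau$, a contradiction. ∎

## E Proof of non-convergence

Running Adam on $Lf_\pm(\cdot/L)$ is equivalent, after dividing the iterates by $L$, to running it on $f_\pm$ with steps $\eta_k/L$. We may therefore take $L=1$ and assume that $\eta_{\max}=\sup_k\eta_k$ is as small as needed. Write

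$$
\hat g_k=\nabla f(x_k)+\chi_ks\nabla H(x_k),
$$

where the $\chi_k$ are independent fair signs. The hypotheses imply $b<1$ and $\gamma<1$.

### E.1 Boundedness

Let $\Omega=\{f\le\varphi(1/4)\}$. On this compact set, $|a_i|\le2/3$, and the vectors $\nabla z_0,\nabla z_1,\nabla z_2$ are linearly independent, uniformly in $\kappa\in[0,1]$. Hence the only critical points in $\Omega$ have $z_0=z_1=z_2=0$. Also $|\nabla f|\ge c$ on the part of $\Omega$ where $f\ge\varphi(1/4)/2$.

Suppose $x_1,\dots,x_k\in\Omega$. All steps so far have length $O(\eta_{\max})$, and $P_k$ is uniformly bounded and positive definite. Uniform continuity of $\nabla f$ and the geometric weights in $m_k$ give

$$
m_k=(1-\beta^k)\big(\nabla f(x_k)+e_k\big),
$$

where $|e_k|\to0$ as $s,\eta_{\max}\to0$, uniformly in $k$ and $\kappa$.

For small $s$ and $\eta_{\max}$, the mean value theorem shows that the next step decreases $f$ if $f(x_k)\ge\varphi(1/4)/2$. Otherwise the step is too short to leave $\Omega$. Thus all iterates lie in $\Omega$.

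Fix such $s$ and step sizes. From now on **the constants $c,C$ do not depend on $\kappa$**, which will be chosen small. Terms written $o(\cdot)$ may depend on $\kappa$ and on the sample path.

### E.2 Dynamics near a hypothetical limit

We derive a contradiction almost surely on the event that $x_k$ converges to some $x_*$. Define

$$
R_k=k^{-\gamma+b/2},\qquad w_k=k^{-\gamma-b/2},\qquad S_n=\sum_{k\le n}w_k.
$$

The condition $2\gamma+b\le2$ gives $S_n\to\infty$. The choice of $p$ gives

$$
k^{-\gamma}R_k^{p-1}=k^{-2\gamma}/R_k=k^{-b}R_k=w_k. \tag{18}
$$

We use (13), noting that $h_k\sim\bar\eta k^{-\gamma}=o(R_k)$. Every martingale with increments $O(k^{-\gamma})$ converges almost surely, because $\gamma>1/2$.

Since $\|P_k-P_{k-1}\|=O(\sqrt{\delta_k})$, we have $r_k=o(h_k)$. If $\nabla f(x_*)\ne0$, then (13) would give $\nabla f(x_*)\cdot y_k\to-\infty$. Thus $z_i(x_*)=0$ for $i=0,1,2$.

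For $i=1,2$, let $a_i^*=a_i(x_*)$ and $\sigma_{i,k}=\operatorname{sgn}z_i(x_k)\in\{\pm1\}$. Define the running averages

$$
\mu_{i,0}=0,\qquad\mu_{i,k}=(1-\delta_k)\mu_{i,k-1}+\delta_k\sigma_{i,k}\in[-1,1].
$$

Differentiating (4) gives

$$
(\hat g_k^{\,i})^2=(s\kappa a_i^*)^2+o(1),\qquad(\hat g_k^{\,i+2})^2=s^2(1+a_i^*\sigma_{i,k})^2+o(1).
$$

Since $\sum\delta_k=\infty$, the first two diagonal entries of $P_k$ have positive limits. The other two satisfy

$$
(P_k)_{i+2,i+2}=\pi_i(\mu_{i,k})+o(1),\qquad\pi_i(\mu)=\frac1{\varepsilon+s\sqrt{1+(a_i^*)^2+2a_i^*\mu}}.
$$

In the first two coordinates, $v_k-v_{k-1}=o(\delta_k)$. In the last two, $v_k$ is eventually bounded away from zero. In both cases $\sqrt{v_k}-\sqrt{v_{k-1}}=o(\sqrt{\delta_k})$. Therefore $r_k=o(w_k)$.

For $i=0,1,2$, put

$$
\hat z_{i,k}=z_i(y_k),\qquad Z_{i,k}=\hat z_{i,k}/R_k,\qquad N_k=1+\sum_i|Z_{i,k}|^p.
$$

Since $|x_k-y_k|=o(R_k)$, equation (18) gives

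$$
h_k\varphi'(z_i(x_k))=\bar\eta w_k\big(\varphi'(Z_{i,k})+o(1+|Z_{i,k}|^{p-1})\big). \tag{19}
$$

Moreover $\nabla z_i\cdot P_{k-1}\nabla z_j=O(\kappa)$ for $i\ne j$, and $h_k^2=o(w_k)$. So for large $k$, equation (13) yields

$$
\hat z_{i,k+1}-\hat z_{i,k}=-w_k\big(M_{i,k}\varphi'(Z_{i,k})+e_{i,k}\big)+k^{-\gamma}B_{i,k}\chi_k,\qquad|e_{i,k}|\le C\kappa\Big(1+\sum_j|Z_{j,k}|^{p-1}\Big). \tag{20}
$$

Here $c\le M_{i,k}\le C$, and $M_{i,k}=\bar\eta\,\pi_i(\mu_{i,k-1})$ for $i=1,2$. The coefficients

$$
B_{i,k}=-sk^\gamma h_k\nabla z_i(y_k)\cdot P_{k-1}\nabla H(x_k)
$$

are predictable and bounded. For $i=1,2$, small $\kappa$ and large $k$, they satisfy $|B_{i,k}|\ge c$, because $1+a_i\sigma_{i,k}\ge1/3$. Finally, since $\nabla f(x_k)\to0$,

$$
(\hat z_{i,k+1}-\hat z_{i,k})^2=k^{-2\gamma}(B_{i,k}^2+o(1)). \tag{21}
$$

### E.3 Three averaged estimates

For a sequence $U_k$, write $\langle U\rangle=S_n^{-1}\sum_{k\le n}w_kU_k$. The estimates below hold for all sufficiently large $n$.

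**The fluctuations are at most of order $R_k$.** Consider the nonnegative quantity $\sum_i\hat z_{i,k}^2/R_k$. The change of $R_k$ contributes $O(R_kZ_{i,k}^2/k)$ to its increment, and this is $o(w_kN_k)$. For $p\ge2$ this follows from $b<1$. For $p<2$, boundedness of $\hat z_{i,k}$ bounds the term by $C|Z_{i,k}|^pR_k^{p-1}/k$, and we use $\gamma<1$.

We have $|Z_{i,k}e_{i,k}|\le C\kappa N_k$. For small $\kappa$, summing the increments with (18), (20) and (21) therefore gives

$$
0\le O(1)-c\sum_{k\le n}w_kN_k+CS_n+\mathcal M_n.
$$

Here $\mathcal M_n$ is a martingale whose predictable quadratic variation is at most

$$
C\sum_{k\le n}\sum_ik^{-2\gamma}Z_{i,k}^2=C\sum_{k\le n}\sum_iw_k|\hat z_{i,k}||Z_{i,k}|\le C\sum_{k\le n}w_kN_k.
$$

The martingale strong law gives $\mathcal M_n=o(\sum_{k\le n}w_kN_k)$. Hence

$$
\langle N\rangle\le C,\qquad\langle|e_i|\rangle\le C\kappa. \tag{22}
$$

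For the rest of this subsection, fix $i\in\{1,2\}$ and drop it from the notation.

**The fluctuations are at least of order $R_k$.** Let $F(Z)=\sqrt{1+Z^2}$. The sequence $R_kF(Z_k)=\sqrt{R_k^2+\hat z_k^2}$ is bounded, and the changes of $R_k$ contribute a summable amount to its increments. The remaining part of each increment is

$$
F'(Z_k)(\hat z_{k+1}-\hat z_k)+\frac{F''(Z_k)}{2R_k}(\hat z_{k+1}-\hat z_k)^2+O(k^{-3\gamma}/R_k^2).
$$

The last term is $o(w_k)$. Summing and using (20)–(22) gives

$$
c\langle F''(Z)\rangle\le C\langle|Z|^{p-1}\rangle+C\kappa+o(1).
$$

The function $F''(Z)+|Z|^{p-1}$ is bounded below by a positive constant. For small $\kappa$ we conclude that

$$
\langle|Z|^{p-1}\rangle\ge c. \tag{23}
$$

**The lag produces a mean force.** Define

$$
Q_k=|Z_k|-\mu_{k-1}Z_k\ge0.
$$

Let $\Psi$ be a polynomial with rational coefficients. Since $\sigma_k\hat z_k=|\hat z_k|+O(k^{-\gamma})$, the bounded sequence $\Psi(\mu_{k-1})\hat z_k$ has increments

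$$
\Psi(\mu_{k-1})(\hat z_{k+1}-\hat z_k)+\bar\delta w_k\Psi'(\mu_{k-1})Q_k+o(w_kN_k).
$$

Sum these and use (20) and (22). Writing $\mu$ for $\mu_{k-1}$ inside averages, we get

$$
\limsup_n\left|\bar\delta\langle\Psi'(\mu)Q\rangle-\langle\Psi(\mu)M\varphi'(Z)\rangle\right|\le C\kappa\|\Psi\|_\infty. \tag{24}
$$

Almost surely on the convergence event, this holds for all such polynomials at once. By (22) and density, it holds for every $\Psi\in C^1[-1,1]$, including functions that depend on $x_*$.

First take $\Psi(\mu)=\mu$. Write $Q=q|Z|$, where $q=1-\mu\operatorname{sgn}Z\in[0,2]$. Then $\mu\varphi'(Z)=(1-q)|Z|^{p-1}$. For every $\iota>0$, treating small, large and intermediate $|Z|$ separately gives

$$
q|Z|^{p-1}\le\iota(1+|Z|^p)+C_\iota Q.
$$

Thus (22)–(24) imply

$$
(\bar\delta+CC_\iota)\langle Q\rangle\ge c-C\iota-C\kappa-o(1).
$$

Choosing first $\iota$ and then $\kappa$ small gives $\langle Q\rangle\ge c$.

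Next take $\Psi=1/(\bar\eta\pi_i)$. Then $\Psi(\mu)M=1$ and

$$
a_i^*\Psi'(\mu)=\frac{s(a_i^*)^2}{\bar\eta\sqrt{1+(a_i^*)^2+2a_i^*\mu}}\ge c(a_i^*)^2.
$$

Restoring the index $i$, equation (24) gives

$$
a_i^*\langle\varphi'(Z_i)\rangle\ge c(a_i^*)^2-C\kappa-o(1). \tag{25}
$$

### E.4 Proof of Theorem 3.6

For $i=1,2$ we have $\partial_if=x^i\varphi'(z_0)-\kappa\varphi'(z_i)$, and the $i$th diagonal entry of $P_k$ has a positive limit. Sum the $i$th coordinate of (13) and divide by $S_n$. The sequence $y_k$ is bounded, the martingale converges, and $r_k=o(w_k)$. By (19) and (22),

$$
x_*^i\langle\varphi'(Z_0)\rangle-\kappa\langle\varphi'(Z_i)\rangle\longrightarrow0.
$$

Multiply by $a_i^*$ and add the two relations. Since $a_1^*x_*^1+a_2^*x_*^2=0$ and $\kappa>0$,

$$
a_1^*\langle\varphi'(Z_1)\rangle+a_2^*\langle\varphi'(Z_2)\rangle\longrightarrow0.
$$

On the other hand, $z_0(x_*)=0$ gives $(a_1^*)^2+(a_2^*)^2=1/4$. By (25), the same expression is at least $c/4-C\kappa-o(1)$. The constants $c,C$ are deterministic and independent of $\kappa$, so this is a contradiction for a small enough fixed $\kappa$. The event that the iterates converge therefore has probability zero. ∎
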